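# Sharp Nonparametric Bounds in Causal Mediation Analysis with Imperfect Compliance, General Mediators and Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noncompliance and unmeasured confounding leave the average causal mediation effect (ACME) and the natural direct effect (NDE) only partially identified in a randomized trial. Liang and Wu (2025) proposed bounds for binary variables and noted that they are not sharp when defiers are allowed. We derive the sharp bounds for an arbitrary mediator and an arbitrary bounded outcome, with no monotonicity assumption. In a two-arm trial, every endpoint is the optimum of one explicit expression over two mediator values and three real numbers. We also determine when excluding defiers adds information. It never does for the ACME with a binary mediator. For the ACME with any richer mediator, and for the NDE with any mediator, it can move an endpoint by one third of the outcome range and no more. In particular, the earlier NDE bounds are invalid in the presence of defiers and can give the wrong sign. We extend the results to finitely many arms and treatments, to the joint range of all four effects, and to complier effects.

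## 1 Introduction

A mediation analysis asks how much of a treatment effect passes through an intermediate variable. The usual answer splits the total effect into the average causal mediation effect (ACME) and the natural direct effect (NDE) (Pearl, 2001; Imai et al., 2010). Randomizing the treatment identifies neither, because the mediator is not randomized.

Sjölander (2009) obtained sharp bounds for binary variables under perfect compliance. Later work treats two binary mediators (Gabriel et al., 2023), separable effects (Breum et al., 2025), and polytomous mediators under ignorability conditions (Miles et al., 2017). Kwon and Roth (2024) bound effects among individuals whose multi-valued mediator does not respond to treatment.

Liang and Wu (2025) added noncompliance to Sjölander's setting, using the assignment as an instrument. With all variables binary, they used vertex enumeration to obtain three entries for each endpoint. They state that these bounds are valid but not sharp when defiers are allowed, that they are sharp without defiers, and that excluding defiers brings no information.

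More is known about the average treatment effect. Balke and Pearl (1997) settled the binary case. Kitagawa (2021) allowed continuous outcomes, and Boushehrian et al. (2026) listed all entries of the sharp bounds for finite outcomes and a binary instrument. Monotonicity does not narrow the bounds on the average effect (Bai et al., 2024), although it can restrict the joint law of the potential outcomes (Kamat, 2018). For other parameters, one can solve a program whose size grows with the supports (Sachs et al., 2023; Duarte et al., 2024; Song et al., 2024), or use regularized transport (Costa and Gunsilius, 2026). We know of no explicit sharp bounds on natural effects that allow defiers and general supports.

This paper gives such bounds. The mediator may be discrete, continuous, mixed or multivariate, and the outcome need only be bounded. The main difficulty is that, with defiers, the data do not reveal the distributions within compliance types, so one must optimize over infinitely many allocations of the observed law. We show that one mediator value and one outcome threshold per type suffice to certify the optimum. We then determine exactly when monotonicity is informative, and correct several statements of Liang and Wu (2025).

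Section 2 sets out the model. Sections 3 and 4 give the bounds on population and local parameters. Section 5 contains examples, and Section 6 closes with remarks. Proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Data Generating Mechanism

The assignment $Z$ and the treatment received $A$ are binary, except in Section 3.3, and each arm has positive probability. The mediator $M$ takes values in a standard Borel space $\mathcal M$ with at least two points. The outcome $Y$ takes values in a Borel set $\mathcal Y\subseteq[0,1]$ containing $0$ and $1$. Other bounded ranges are handled by rescaling.

The potential outcomes $A(z)$, $M(z,a)$ and $Y(z,a,m)$ are jointly measurable functions of their arguments and of a latent variable $U$ describing the individual. We observe $A=A(Z)$, $M=M(Z,A)$ and $Y=Y(Z,A,M)$. The assumptions are numbered as in Liang and Wu (2025).

**Assumption 1** (Exclusion restriction). $M(z,a)=M(a)$ and $Y(z,a,m)=Y(a,m)$ do not depend on $z$.

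**Assumption 2** (Relevance). $\Delta=\mathrm E[A(1)-A(0)]\neq0$.

**Assumption 3** (Randomized assignment). $Z$ is independent of $U$.

Individuals with $(A(0),A(1))=(0,1),(1,0),(1,1),(0,0)$ are compliers, defiers, always-takers and never-takers, respectively. Given Assumption 3, Assumption 2 is a property of the observed law. It is needed only in Section 4.

### 2.2 Parameters of Primary Interest

Write $Y_{aa'}=Y(a,M(a'))$. The ACME and the NDE are
$$\bar\delta(a)=\mathrm E[Y_{a1}-Y_{a0}],\qquad \bar\xi(a)=\mathrm E[Y_{1a}-Y_{0a}].$$
A *cost function* is a Borel map $\mathcal Y\to[0,1]$ that vanishes somewhere. For cost functions $u,v,h$, let
$$\Psi(u,v,h)=\mathrm E[u(Y_{11})+v(Y_{00})+h(Y_{10})].$$
With $y$ denoting the identity function,
$$
\begin{aligned}
\bar\delta(1)&=\Psi(y,0,1-y)-1=1-\Psi(1-y,0,y),\\
\bar\xi(0)&=\Psi(0,1-y,y)-1=1-\Psi(0,y,1-y).
\end{aligned}\tag{1}
$$
Exchanging the labels of both the arms and the treatments turns $\bar\delta(1)$ and $\bar\xi(0)$ into $-\bar\delta(0)$ and $-\bar\xi(1)$. It preserves compliers and defiers. It therefore suffices to minimize $\Psi$.

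### 2.3 Identification

A model is *compatible* if it satisfies the stated assumptions and reproduces the observed law. Bounds are *sharp* if the closed interval they define is exactly the set of values taken by compatible models.

Put $W=(Y,M)$ and $W_a=(Y_{aa},M(a))$. The data identify the measures
$$\mu_z=\mathrm P(W\in\cdot\,,A=1\mid Z=z),\qquad \nu_z=\mathrm P(W\in\cdot\,,A=0\mid Z=z).$$
In the discrete case their masses are $p_{yma.z}=\mathrm P(Y=y,M=m,A=a\mid Z=z)$. We write $|\mu|$ for total mass and $\mu[f]$ for $\int f\,d\mu$.

Let $\mu_\wedge$ and $\mu_\vee$ have as densities the pointwise minimum and maximum of the densities of $\mu_0$ and $\mu_1$. Define $\nu_\wedge$ and $\nu_\vee$ likewise, and set
$$\mu_c=\mu_1-\mu_\wedge,\quad \nu_c=\nu_0-\nu_\wedge,\quad \mu_d=\mu_0-\mu_\wedge,\quad \nu_d=\nu_1-\nu_\wedge,$$
$$\kappa=|\nu_c|-|\mu_c|=|\nu_d|-|\mu_d|.$$
The parts with subscript $c$ must come from compliers, and those with subscript $d$ from defiers. The allocation of the overlaps $\mu_\wedge$ and $\nu_\wedge$ is unknown.

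This use of density envelopes follows Kitagawa (2021). A compatible model exists exactly when $|\mu_\vee|\le1$ and $|\nu_\vee|\le1$ (Pearl, 1995; Kitagawa, 2021). We assume throughout that one exists.

## 3 Bounds on Population Parameters

### 3.1 Bounds under Minimal Assumptions

For $m\in\mathcal M$ and $t\in[0,1]$, define functions of $w=(y,x)\in\mathcal Y\times\mathcal M$ by
$$f^h_{m,t}(w)=\mathbf 1\{x=m\}\min\{h(y),t\},\qquad g_{m,t}(w)=t\,\mathbf 1\{x\ne m\}.$$
Given pairs $(m_c,t_c)$ and $(m_d,t_d)$, abbreviate these functions to $f_c,g_c$ and $f_d,g_d$. For real $\lambda$, let
$$
\begin{aligned}
D={}&\mu_\vee[u]+\nu_\vee[v]+\mu_c[f_c]-\nu_c[g_c]+\mu_d[f_d]-\nu_d[g_d]+\lambda\kappa\\
&-\mu_\wedge\big[(\lambda-u-f_c-f_d)_+\big]-\nu_\wedge\big[(g_c+g_d-v-\lambda)_+\big],
\end{aligned}\tag{2}
$$
and
$$B(u,v,h)=\sup\{D:\ m_c,m_d\in\mathcal M,\ \ t_c,t_d\in[0,1],\ \ \lambda\in\mathbb R\}.$$
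Let $B^*$ be the same quantity with $(\mu_z,\nu_z)$ replaced by $(\nu_{1-z},\mu_{1-z})$.

**Theorem 1.** *Under Assumptions 1–3, the minimum of $\Psi(u,v,h)$ over compatible models is attained and equals $B(u,v,h)$. The following bounds are sharp:*
$$
\begin{aligned}
B(y,0,1-y)-1&\le\bar\delta(1)\le1-B(1-y,0,y),\\
B^*(1-y,0,y)-1&\le\bar\delta(0)\le1-B^*(y,0,1-y),\\
B^*(0,y,1-y)-1&\le\bar\xi(1)\le1-B^*(0,1-y,y),\\
B(0,1-y,y)-1&\le\bar\xi(0)\le1-B(0,y,1-y).
\end{aligned}\tag{3}
$$
*In (3), $\lambda$ may be restricted to $[-1,2]$.*

For fixed $m_c$ and $m_d$, expression (2) is concave in $(t_c,t_d,\lambda)$, and every choice of its arguments gives a valid bound. Only mediator values with positive observed probability matter. If there are none, one may take $t_c=t_d=0$ and optimize over $\lambda$ alone. For discrete data, the optimization reduces to a finite list.

**Corollary 1.** *Suppose that $\mathcal M$ has $k$ points and $\mathcal Y\subseteq\{0,1/n,\dots,1\}$. In (3), one may take $t_c$, $t_d$ and $\lambda$ to be multiples of $1/n$. Each endpoint is then the maximum or minimum of at most $(3n+1)(kn+1)^2$ entries obtained from (2).*

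For a binary outcome this means $t_c,t_d\in\{0,1\}$ and $\lambda\in\{-1,0,1,2\}$. There are at most $4(k+1)^2$ entries, whereas the response-type linear program has $k^24^{k+1}$ variables. The entries contain cellwise minima and maxima, so their number does not conflict with the exponential lower bound on linear entries in Boushehrian et al. (2026). The case $h=0$ of Theorem 1 covers the average treatment effect, whose sharp bounds are known.

### 3.2 Bounds under Monotonicity

**Assumption 4** (Treatment-assignment monotonicity). There are no defiers.

The data are compatible with this assumption exactly when
$$\mu_0\le\mu_1\quad\text{and}\quad\nu_1\le\nu_0.\tag{4}$$
For measures $\alpha$ and $\beta$ of equal mass, define
$$L_h(\alpha,\beta)=\sup_{m\in\mathcal M,\ t\in[0,1]}\big\{\alpha[f^h_{m,t}]-\beta[g_{m,t}]\big\}.$$

**Theorem 2.** *Suppose that (4) holds.*

*(i) The sharp bounds under Assumptions 1–4 are given by (3), with $B$ replaced by*
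$$B_0(u,v,h)=\mu_1[u]+\nu_0[v]+L_h(\mu_1-\mu_0,\ \nu_0-\nu_1)$$
*and $B^*$ replaced correspondingly.*

*(ii) We have $0\le B_0-B\le\min\{|\mu_0|,|\nu_1|,\Delta\}\le1/3$.*

*(iii) If $\mathcal M$ has two points, Assumption 4 does not change the sharp bounds on $\bar\delta(0)$ or $\bar\delta(1)$.*

*(iv) For every $\mathcal M$, there is an observed law for which Assumption 4 moves an NDE endpoint by $1/3$. The same holds for the ACME whenever $\mathcal M$ has at least three points.*

Thus the claim that excluding defiers is uninformative is correct for the ACME with a binary mediator, and there it extends to all bounded outcomes. It fails for the NDE, even when all variables are binary.

To see the difference explicitly, let $M$ and $Y$ be binary and let (4) hold. With $\bar m=1-m$, put
$$e_m=p_{0m1.1}-p_{0m1.0}-\sum_{y}(p_{y\bar m0.0}-p_{y\bar m0.1}),\qquad b_m=\min\{p_{0\bar m0.1},\ p_{101.0}+p_{111.0}\}.$$
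The sharp upper bound under Assumptions 1–3 is
$$\bar\xi(0)\le1-p_{100.0}-p_{110.0}-\max\{0,\ e_0-b_0,\ e_1-b_1\}.\tag{5}$$
The upper bound in Section 3.1 of Liang and Wu (2025) is (5) with $b_0$ and $b_1$ deleted. That bound requires Assumption 4.

### 3.3 Bounds with Several Arms and Treatments

Now let $Z$ and $A$ take finitely many values, and let the effects compare treatments $0$ and $1$. The compliance type $S=(A(z))_z$ is assumed to lie in a given set $\mathcal S$, which may contain all types. Let $\mathcal A_s$ be the set of treatments that type $s$ takes in some arm, and let $\mathcal S_a=\{s\in\mathcal S:a\in\mathcal A_s\}$. Call $s$ a *switcher* if $\mathcal A_s$ contains both $0$ and $1$.

For cost functions $u_0,u_1,h_0,h_1$, we consider all four nested outcomes together:
$$\widetilde\Psi=\sum_{a=0,1}\mathrm E\big[u_a(Y_{aa})+h_a(Y_{a,1-a})\big].$$
Set $u_a=0$ for the other treatments. Let $P_{a.z}=\mathrm P(W\in\cdot\,,A=a\mid Z=z)$ have density $p_{a.z}$ with respect to $\rho=\sum_{a,z}P_{a.z}$. Define the polytope
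$$\mathcal Q_a(w)=\Big\{q\in[0,\infty)^{\mathcal S_a}:\ \sum_{s:\,s(z)=a}q_s=p_{a.z}(w)\ \text{ for all }z\Big\}.$$
For each switcher $s$ and each $a\in\{0,1\}$, choose $(m_{sa},t_{sa})\in\mathcal M\times[0,1]$ and put
$$\phi_{sa}=u_a+f^{h_a}_{m_{sa},t_{sa}}-g_{m_{s,1-a},\,t_{s,1-a}}.$$
For all other pairs $(s,a)$, put $\phi_{sa}=u_a$.

**Theorem 3.** *Suppose that a compatible model exists under Assumptions 1 and 3 and the restriction $S\in\mathcal S$. The minimum of $\widetilde\Psi$ over such models is attained and equals*
$$\sup_{m,t,\lambda}\ \sum_a\int\min_{q\in\mathcal Q_a(w)}\sum_{s\in\mathcal S_a}\{\phi_{sa}(w)+\lambda_{sa}\}\,q_s\ \rho(dw),\tag{6}$$
*where the real numbers $\lambda_{sa}$ satisfy $\sum_{a\in\mathcal A_s}\lambda_{sa}=0$ for each $s$.*

The number of variables in (6) does not depend on $\mathcal M$ or $\mathcal Y$. By (1), the theorem gives sharp bounds on each effect.

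It also describes their joint range. For $b\in[-1,1]$, the map $y\mapsto by-\min(b,0)$ is a cost function. Hence (6) gives the minimum of every linear combination of the four means $\mathrm E[Y_{aa'}]$. The identified set of $(\bar\delta(0),\bar\delta(1),\bar\xi(0),\bar\xi(1))$ is convex, so these minima determine its closure.

With more than two arms, monotonicity can supply almost all of the information, even for the ACME with a binary mediator.

**Proposition 1.** *Let $A$, $M$ and $Y$ be binary, and let the number of arms $K\ge3$ be odd. There is an observed law for which the sharp upper bound on $\bar\delta(1)$ is $2/(K+1)$ if $A(z)$ is assumed nondecreasing in $z$, and is at least $K/(K+1)$ without that assumption.*

## 4 Bounds on Local Parameters

Return to two arms and two treatments, and suppose $\Delta>0$. Let $\bar\delta^l(a)$ and $\bar\xi^l(a)$ be the ACME and the NDE among compliers.

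When defiers are allowed, the complier share $r$ is not identified, and the defier share is $r-\Delta$. We first fix the share and then optimize over it, as Huber et al. (2017) do for total effects. If the defier share is assumed to be at most $\bar\varepsilon$, the possible values of $r$ form the interval
$$I=\big[\max\{|\mu_c|,|\nu_c|\},\ \min\{|\mu_1|,|\nu_0|,\Delta+\bar\varepsilon\}\big].$$
The choice $\bar\varepsilon=1$ imposes no restriction.

Let $T(\phi;\sigma,e)=\min\{\gamma[\phi]:0\le\gamma\le\sigma,\ |\gamma|=e\}$. This is the integral of $\phi$ over the portion of $\sigma$ of mass $e$ on which $\phi$ is smallest. Writing $f=f^h_{m,t}$ and $g=g_{m,t}$, define
$$
\begin{aligned}
B^l(u,v,h)=\min_{r\in I}\ \frac1r\ \sup_{m,t}\Big\{&\mu_c[u+f]+T(u+f;\mu_\wedge,r-|\mu_c|)\\
&+\nu_c[v-g]+T(v-g;\nu_\wedge,r-|\nu_c|)\Big\}.
\end{aligned}
$$

**Theorem 4.** *Suppose that $I$ is nonempty. Under Assumptions 1–3 and the cap $\bar\varepsilon$, the sharp bounds on $\bar\delta^l(a)$ and $\bar\xi^l(a)$ are given by (3), with $B$ replaced by $B^l$ and $B^*$ replaced correspondingly.*

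For $\bar\varepsilon=0$ the trimmed terms vanish, and
$$B^l=\{\mu_c[u]+\nu_c[v]+L_h(\mu_c,\nu_c)\}/\Delta.$$
With binary variables, these are Sjölander's bounds applied to the complier laws $(\mu_1-\mu_0)/\Delta$ and $(\nu_0-\nu_1)/\Delta$ (Imbens and Rubin, 1997). These laws should replace the expression $\mathrm P(Y=y,M=m\mid Z=z)/\Delta$ in Section 4 of Liang and Wu (2025), which sums to $1/\Delta$.

## 5 Numerical Examples

Table 1 lists four populations satisfying Assumptions 1–3. A dash marks a value that plays no role. The "earlier bounds" below are those in Section 3.1 of Liang and Wu (2025).

*Table 1. Example populations, with $0<\varepsilon\le1/3$.*

| Example | Share | Type | $M(0)$ | $M(1)$ | $Y_{00}$ | $Y_{11}$ | $Y_{10}$ | $Y_{01}$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $0.6$ | complier | 1 | 1 | 0 | 1 | 1 | 0 |
| | $0.4$ | defier | 1 | 1 | 1 | 0 | 0 | 1 |
| 2 | $\varepsilon$ | complier | 0 | 1 | 0 | 0 | 1 | – |
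| | $\varepsilon$ | complier | 1 | 1 | 0 | 1 | 1 | 0 |
| | $\varepsilon$ | defier | 0 | 1 | 0 | 1 | 1 | – |
| | $1-3\varepsilon$ | complier | 1 | 1 | 1 | 0 | 0 | 1 |
| 3 | $1/3$ | complier | 2 | 1 | 1 | 1 | 0 | – |
| | $1/3$ | complier | 1 | 0 | 1 | 1 | 0 | – |
| | $1/3$ | defier | 2 | 0 | 1 | 1 | 0 | – |
| 4 | $1/2$ | complier | 0 | 1 | 1 | 1 | – | 0 |
| | $1/2$ | always-taker | 0 | 1 | 1 | 1 | – | 0 |

**Example 1: the gain from sharpness.** The earlier bounds give $\bar\delta(1)\in[-0.4,0.4]$. Here $\mu_\wedge=\nu_\wedge=0$ and $\kappa=0$. Taking $m_c=m_d=1$ and $t_c=t_d=1$ gives $D=1$ for both ACME endpoints. Theorem 1 therefore identifies $\bar\delta(1)=0$.

**Example 2: undetectable defiers and the sign of the NDE.** The nonzero observed probabilities are
$$p_{011.1}=1-2\varepsilon,\quad p_{110.0}=1-3\varepsilon,\quad p_{111.1}=p_{000.1}=p_{000.0}=p_{010.0}=p_{111.0}=\varepsilon.$$
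They satisfy (4), so the data give no evidence of defiers. The true value is $\bar\xi(0)=6\varepsilon-1$, which attains (5). The earlier upper bound, which is also the bound of Theorem 2(i), equals $5\varepsilon-1$. For $\varepsilon=0.18$ it asserts $\bar\xi(0)\le-0.10$, although $\bar\xi(0)=0.08$. For $\varepsilon=1/3$ the gap is $1/3$.

**Example 3: a mediator with three levels.** Condition (4) holds, and $\mu_c$ and $\nu_c$ each consist of mass $1/3$ at $(Y,M)=(1,1)$. Theorem 2(i) gives $\bar\delta(1)\le2/3$ under Assumption 4. The true value is $1$.

**Example 4: no defiers.** This population satisfies Assumption 4 and has $\bar\delta(0)=-1$ and $\bar\xi(1)=1$. The earlier bounds include
$$\bar\delta(0)\ge p_{000.0}+p_{010.0}+p_{111.0}-1=-\tfrac12,\qquad \bar\xi(1)\le1-p_{001.1}-p_{011.1}-p_{111.0}=\tfrac12.$$
As printed, these two bounds thus fail even without defiers. Theorem 2(i) gives the correct ones.

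All four examples have treated individuals in the control arm. They do not bear on the JOBS II analysis of Liang and Wu (2025), where $\mu_0=0$ and hence $B=B_0$ by Theorem 2(ii).

## 6 Additional Remarks

The sharp ACME interval always contains zero, because setting $Y(a,m)=Y_{aa}$ for all $m$ leaves the data unchanged. The NDE interval can exclude zero. Example 2 shows that such a conclusion may rest on the absence of defiers even when (4) holds. Under two-sided noncompliance, it is therefore useful to report the bounds of both Theorem 1 and Theorem 2(i).

If the assumptions hold within finitely many baseline strata, models can be chosen separately in each stratum. The sharp population bounds are then weighted averages of the stratum bounds. We have not treated sampling uncertainty, or the additional monotonicity conditions on the mediator and the outcome considered by Liang and Wu (2025).

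## Appendix

### A Derivation of the Bounds

We use the following result of Fan (1953, Theorem 2).

**Minimax theorem.** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\Theta$ be a nonempty set. Let $\Phi(\cdot,\vartheta)$ be real-valued, continuous and affine for each $\vartheta\in\Theta$. Suppose that for all $\vartheta,\vartheta'\in\Theta$ and $\theta\in[0,1]$, there is $\vartheta''\in\Theta$ with*
$$\theta\Phi(x,\vartheta)+(1-\theta)\Phi(x,\vartheta')\le\Phi(x,\vartheta'')\quad\text{for all }x\in X.\tag{7}$$
*Then $\min_x\sup_\vartheta\Phi=\sup_\vartheta\min_x\Phi$.*

#### A.1 A Single Compliance Type

The first lemma combines a Fréchet bound with trimming in the manner of Horowitz and Manski (1995). Kwon and Roth (2024) use related calculations.

**Lemma 1.** *Let $\alpha$ and $\beta$ be finite measures on $\mathcal Y\times\mathcal M$ with the same mass $r$. Over measures $\pi$ with marginals $\alpha$ for $(y_1,x_1)$ and $\beta$ for $(y_0,x_0)$,*
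$$\min_\pi\int\{h_1(y_1)+h_0(y_0)\}\mathbf 1\{x_1=x_0\}\,d\pi=L_{h_1}(\alpha,\beta)+L_{h_0}(\beta,\alpha).$$

*Proof.* We may assume $r>0$. For every $(m,t)$,
$$h_1(y_1)\mathbf 1\{x_1=x_0\}\ge f^{h_1}_{m,t}(y_1,x_1)-g_{m,t}(y_0,x_0).$$
Indeed, the right side equals $\min\{h_1(y_1),t\}$ if $x_1=x_0=m$, and is nonpositive otherwise. Integrating this inequality and its counterpart for $h_0$ gives the lower bound.

For attainment, put $\omega_m=\alpha(M=m)+\beta(M=m)-r$.

*Case 1: $\omega_m>0$ for some $m$.* Since $\omega_m\le\alpha(M=m)$, there is $t\in[0,1]$ with
$$\alpha(M=m,\,h_1<t)\le\omega_m\le\alpha(M=m,\,h_1\le t).$$
Let $\alpha'$ consist of all of $\alpha$ on $\{M=m,h_1<t\}$ and the fraction of $\alpha$ on $\{M=m,h_1=t\}$ that makes $|\alpha'|=\omega_m$. The remainder $\alpha''=\alpha|_{M=m}-\alpha'$ has mass $\beta(M\ne m)$ and is carried by $\{h_1\ge t\}$. Therefore
$$\alpha'[h_1]=\alpha[f^{h_1}_{m,t}]-t\,\beta(M\ne m)\le L_{h_1}(\alpha,\beta).$$
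Construct $\beta'$ and $\beta''$ in the same way from $h_0$.

Couple $\alpha'$ with $\beta'$, $\alpha''$ with $\beta|_{M\ne m}$, and $\alpha|_{M\ne m}$ with $\beta''$. The masses match in each pair, and only the first pair has $x_1=x_0$. The cost is $\alpha'[h_1]+\beta'[h_0]$, which is at most the lower bound.

*Case 2: $\omega_m\le0$ for all $m$.* The sum $\sigma$ of the two mediator marginals has mass $2r$, and each of its atoms has mass at most $r$. Partition $\mathcal M$ into finitely many Borel cells $C_i$ with $\sigma(C_i)\le r$ as follows. Take finitely many atoms as singletons, so that the remaining atoms have total mass at most $r$. Put those remaining atoms in one cell, and split the nonatomic part into two cells of equal mass.

By the max-flow min-cut theorem, there is a nonnegative matrix $(\pi_{ij})$ with zero diagonal, row sums $\alpha(M\in C_i)$ and column sums $\beta(M\in C_j)$. Indeed, the cut condition for a single row is $\sigma(C_i)\le r$, and any two rows together reach every column.

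Mix the products of the normalized restrictions of $\alpha$ and $\beta$ to these cells, with weights $\pi_{ij}$. The resulting coupling has cost zero. This attains the lower bound, which is nonnegative because $t=0$ is allowed. ∎

The next lemma is the key step. On pairs of measures of equal mass, it shows that averaging over mediator values never improves on a single value.

**Lemma 2.** *Write $\ell_{m,t}=\alpha[f^h_{m,t}]-\beta[g_{m,t}]$. Given $(m,t)$, $(m',t')$ and $\theta\in[0,1]$, there is $(m'',t'')\in\mathcal M\times[0,1]$ such that*
$$\theta\ell_{m,t}+(1-\theta)\ell_{m',t'}\le\ell_{m'',t''}$$
*simultaneously for all $\alpha,\beta$ with $|\alpha|=|\beta|$.*

*Proof.* If $m=m'$, use concavity in $t$. Otherwise put $t_1=\theta t$ and $t_2=(1-\theta)t'$, and assume $t_1\ge t_2$ by symmetry. Let
$$F=\theta f^h_{m,t}+(1-\theta)f^h_{m',t'},\qquad G=\theta g_{m,t}+(1-\theta)g_{m',t'}.$$
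On $\{x=m\}$ we have $F\le\min(h,t_1)\le\min(h,t_1-t_2)+t_2$ and $G=t_2$. On $\{x\ne m\}$ we have $F\le t_2$ and $G\ge t_1$. Thus
$$F\le f^h_{m,t_1-t_2}+t_2,\qquad G\ge g_{m,t_1-t_2}+t_2.$$
Integrate the first inequality against $\alpha$ and the second against $\beta$, and subtract. The constants cancel because the masses agree. Hence $(m'',t'')=(m,t_1-t_2)$ works. ∎

#### A.2 Reduction to Allocations

We work in the setting of Section 3.3. An *allocation* is a family of nonnegative measures $\alpha_{sa}$, for $s\in\mathcal S$ and $a\in\mathcal A_s$, such that
$$\sum_{s:\,s(z)=a}\alpha_{sa}=P_{a.z}\quad\text{for all }a,z,\tag{8}$$
$$|\alpha_{sa}|\ \text{ is the same for all }a\in\mathcal A_s.\tag{9}$$
Define
$$C_s=\sum_{a\in\mathcal A_s}\alpha_{sa}[u_a]+\mathbf 1\{s\text{ is a switcher}\}\big\{L_{h_1}(\alpha_{s1},\alpha_{s0})+L_{h_0}(\alpha_{s0},\alpha_{s1})\big\}.$$

**Lemma 3.** *In a compatible model, $\alpha_{sa}=\mathrm P(S=s,W_a\in\cdot)$ is an allocation, and type $s$ contributes at least $C_s$ to $\widetilde\Psi$. Conversely, every allocation arises from a compatible model in which each type contributes exactly $C_s$.*

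*Proof.* Assumptions 1 and 3 give (8), and the masses in (9) equal $\mathrm P(S=s)$. Costs are nonnegative, and $Y_{a,1-a}=Y_{aa}$ whenever $M(0)=M(1)$. Lemma 1 then gives the lower bound.

Conversely, draw $S$ with the probabilities in (9). They sum to one by (8). Given $S=s$, construct $(W_1,W_0)$ as follows.

- If $s$ is a switcher, use the normalized optimal coupling of Lemma 1.
- Otherwise, draw $W_a$ from the normalized $\alpha_{sa}$ for the treatment $a\in\{0,1\}\cap\mathcal A_s$, if there is one. For each remaining $a\in\{0,1\}$, set $Y_{aa}$ to a zero of $u_a$. Choose the remaining mediator values from two fixed points of $\mathcal M$ so that $M(0)\ne M(1)$.

For $a\in\{0,1\}$, let $Y(a,m)$ equal $Y_{aa}$ when $m=M(a)$, and a fixed zero of $h_a$ otherwise. For any other treatment, draw $W_a$ from the normalized $\alpha_{sa}$ if $a\in\mathcal A_s$, take it constant if not, and let $Y(a,m)=Y_{aa}$ for all $m$.

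Finally, draw $Z$ independently of $U=(S,(W_a)_a)$. This model is compatible by (8), and type $s$ contributes $C_s$. ∎

A mixture of compatible models is compatible, with the mixing indicator included in $U$. The identified set of any vector of population means is therefore convex. In particular, every value between two attained endpoints is attained.

#### A.3 Proof of Theorem 3

Identify measures with their densities with respect to $\rho$. Let $X_0$ be the set of nonnegative families satisfying (8), and let $X\subseteq X_0$ be the set of allocations. All these densities lie in $[0,1]$. Both sets are nonempty, bounded, closed and convex in a finite product of copies of $L^2(\rho)$, so they are weakly compact.

For $\vartheta=(m_{sa},t_{sa})_{s,a}$, let $\Phi(\alpha,\vartheta)=\sum_{s,a}\alpha_{sa}[\phi_{sa}]$. This is linear and weakly continuous in $\alpha$. The pairs in $\vartheta$ vary separately, so $\sup_\vartheta\Phi=\sum_sC_s$ on $X$. This supremum is weakly lower semicontinuous and attains its minimum on $X$. By Lemma 3, that minimum equals $\min\widetilde\Psi$.

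By (9), Lemma 2 applies to each pair in $\vartheta$, which verifies (7) on $X$. Hence
$$\min\widetilde\Psi=\sup_\vartheta\min_{\alpha\in X}\Phi(\alpha,\vartheta).$$

Fix $\vartheta$. Over the multipliers allowed in (6), the supremum of $\sum_{s,a}\lambda_{sa}|\alpha_{sa}|$ is zero if (9) holds and infinite otherwise. Apply the minimax theorem again, now on $X_0$, where (7) holds because the objective is affine in $\lambda$. This gives
$$\min_{\alpha\in X}\Phi(\alpha,\vartheta)=\sup_\lambda\min_{\alpha\in X_0}\sum_{s,a}\alpha_{sa}[\phi_{sa}+\lambda_{sa}].$$

A family belongs to $X_0$ exactly when, for each $a$, its vector of densities lies in $\mathcal Q_a(w)$ for almost every $w$. It remains to check that the pointwise minimum has a measurable minimizer.

The constraint matrix of $\mathcal Q_a(w)$ does not depend on $w$. Each vertex is therefore the image of $(p_{a.z}(w))_z$ under one of finitely many fixed linear maps. Choosing the first feasible candidate of least cost gives a measurable minimizer. This proves (6). ∎

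#### A.4 Proof of Theorem 1

Apply Theorem 3 with all four types and $(u_1,u_0,h_1,h_0)=(u,v,h,0)$. The switchers are $c$ and $d$. Since $h_0=0$, we may take $t_{s0}=0$: a positive value only lowers $\phi_{s1}$.

The multipliers of always-takers and never-takers are zero. For $s=c,d$, write $\lambda_{s0}=-\lambda_{s1}=\lambda_s$, and put $\lambda=\lambda_c+\lambda_d$.

The solutions of (8) are parametrized by measures $0\le\gamma\le\mu_\wedge$ and $0\le\eta\le\nu_\wedge$. Always-takers receive $\mu_\wedge-\gamma$, never-takers receive $\nu_\wedge-\eta$, and
$$\alpha_{s1}=\mu_s+\gamma,\qquad\alpha_{s0}=\nu_s+\eta\qquad(s=c,d).\tag{10}$$
The objective $\sum_{s,a}\alpha_{sa}[\phi_{sa}+\lambda_{sa}]$ becomes
$$
\begin{aligned}
&\mu_\vee[u]+\nu_\vee[v]+\sum_{s=c,d}\big(\mu_s[f_s]-\nu_s[g_s]\big)+\lambda\kappa\\
&\qquad+\gamma[u+f_c+f_d-\lambda]+\eta[v-g_c-g_d+\lambda].
\end{aligned}
$$
It is minimized by taking $\gamma$ and $\eta$ to be the restrictions of $\mu_\wedge$ and $\nu_\wedge$ to the sets where their integrands are negative. The result is (2), so $\min\Psi=B$. Equation (1), the exchange of labels and convexity now give (3).

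For the triples in (3), $u+f_c+f_d$ lies in $[0,2]$ and $g_c+g_d-v$ lies in $[-1,2]$. Thus $D$ has slope $\kappa-|\mu_\wedge|$ for $\lambda>2$ and slope $\kappa+|\nu_\wedge|$ for $\lambda<-1$.

Condition (9) reads $|\gamma|-|\eta|=\kappa$, so compatibility gives $-|\nu_\wedge|\le\kappa\le|\mu_\wedge|$. The first slope is therefore nonpositive and the second nonnegative, and $\lambda\in[-1,2]$ suffices. ∎

#### A.5 Proof of Corollary 1

Fix $m_c$ and $m_d$. Cut the box $[0,1]^2\times[-1,2]$ along all planes on which one of the forms
$$t_c,\quad t_d,\quad\lambda,\quad\lambda-t_c,\quad\lambda-t_d,\quad\lambda-t_c-t_d$$
is a multiple of $1/n$.

On each resulting polytope, and for each $w$, the function $f_s(w)$ is either $t_s$ or a constant multiple of $1/n$. Similarly, $g_s(w)$ is either $t_s$ or zero. Each argument of a positive part in (2) is thus, up to sign, one of the six forms plus a multiple of $1/n$. It does not change sign on the polytope. Hence $D$ is affine there and is maximized at a vertex.

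In the coordinates $(t_c,-\lambda,t_d)$, each form is, up to sign, a sum of consecutive coordinates. A matrix with such rows is totally unimodular, so every vertex has coordinates in $n^{-1}\mathbb Z$.

There are $3n+1$ choices of $\lambda$. There are $kn+1$ choices for each pair $(m_s,t_s)$, since $m_s$ is irrelevant when $t_s=0$. ∎

### B Bounds on Population Parameters under Monotonicity

#### B.1 Proof of Theorem 2

(i) By (10), an allocation has no defiers exactly when $\mu_d=\nu_d=\gamma=\eta=0$. Such an allocation exists exactly when (4) holds, and it is then unique. Lemma 3 gives $B_0$.

(ii) Restricting the class of models gives $B\le B_0$. Under (4) we have $\kappa=0$, and (2) becomes
$$D=\mu_1[u]+\nu_0[v]+\mu_c[f_c]-\nu_c[g_c]-R,\tag{11}$$
where
$$R=\mu_0[(\lambda-u-f_c-f_d)_+]+\nu_1[(g_c+g_d-v-\lambda)_+].$$
Fix any $(m_c,t_c)$ and take $t_d=0$. The choice $\lambda=0$ gives $R\le|\nu_1|$, and the choice $\lambda=t_c$ gives $R\le|\mu_0|$. Thus $B_0-B\le\min\{|\mu_0|,|\nu_1|\}$.

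Taking $t_c=t_d=\lambda=0$ gives $B_0-B\le L_h(\mu_c,\nu_c)\le|\mu_c|=\Delta$. Finally, $|\mu_0|+|\nu_1|+\Delta=1$.

(iii) The ACME triples have $u=1-h$ and $v=0$. Given $(m_c,t_c)$, let $m_d$ be the other mediator value, and take $t_d=\lambda=t_c$. Then
$$g_c+g_d=\lambda,\qquad u+f_c+f_d=1-h+\min(h,\lambda)\ge\lambda.$$
Hence $R=0$ and $B=B_0$. The same argument applies after exchanging labels.

(iv) Use Example 2 with $\varepsilon=1/3$ for the NDE, and Example 3 for the ACME. In each, a compatible model has effect $1$, while part (i) gives the upper bound $2/3$. Adding unused points to $\mathcal M$ or $\mathcal Y$ changes neither value. ∎

#### B.2 Proof of (5)

Apply Corollary 1 to (11) with $(u,v,h)=(0,y,1-y)$. If $t_c=0$, the largest value of $D$ is $\nu_0[y]=p_{100.0}+p_{110.0}$, attained at $t_d=\lambda=0$.

If $t_c=1$ and $m_c=m$, then $D=\nu_0[y]+e_m-R$. There are two cases.

- For $\lambda\le0$, we have $R\ge\nu_1(Y=0,M=\bar m)$, with equality at $t_d=\lambda=0$.
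- For $\lambda\ge1$, we have $R\ge\mu_0(Y=1)$, with equality at $t_d=\lambda=1$ and $m_d=\bar m$.

The least value of $R$ on the grid is therefore $b_m$, which gives (5). ∎

#### B.3 Proof of Proposition 1

Write $K=2J+1$ and label the arms $0,\dots,2J$. Take $K+1$ equally likely individuals, all with $Y(a,m)=\mathbf 1\{m=M(a)\}$:

- Two groups of $J$ individuals have $(M(0),M(1))=(0,1)$ and $(1,0)$, respectively. In arm $z$, the first $\lceil z/2\rceil$ members of each group are treated.
- One individual has $(M(0),M(1))=(0,1)$ and is never treated.
- One individual has $(M(0),M(1))=(0,0)$ and is treated exactly when $z$ is even.

This model has $\bar\delta(1)=K/(K+1)$, and the observed outcome is always $1$.

In arm $z$, the treated include $\lceil z/2\rceil$ individuals with $M=1$ and $\lfloor z/2\rfloor+1$ with $M=0$. The corresponding untreated counts are $J-\lceil z/2\rceil$ and $J-\lfloor z/2\rfloor+1$. Hence, for $z=1,\dots,2J$, both $\mu_z-\mu_{z-1}$ and $\nu_{z-1}-\nu_z$ consist of mass $1/(K+1)$ at $(Y,M)=(1,\ z\bmod2)$.

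If only nondecreasing types are allowed, (8) has a unique solution. It assigns these two measures to the type first treated in arm $z$, assigns $\mu_0$ to always-takers, and assigns $\nu_{2J}$ to never-takers. This solution satisfies (9).

For the triple $(1-y,0,y)$, each of the $2J$ switchers has $C_s=1/(K+1)$, and the other two types have $C_s=0$. By Lemma 3, the sharp upper bound is $1-2J/(K+1)=2/(K+1)$. ∎

### C Bounds on Local Parameters

*Proof of Theorem 4.* By (10), allocations with complier share $r$ correspond to measures $0\le\gamma\le\mu_\wedge$ and $0\le\eta\le\nu_\wedge$ with
$$|\gamma|=r-|\mu_c|,\qquad|\eta|=r-|\nu_c|.$$
Their defier share is $r-\Delta$. Such an allocation exists and respects the cap exactly when $r\in I$.

By Lemma 3, the least complier mean of $u(Y_{11})+v(Y_{00})+h(Y_{10})$ for a given allocation is
$$\frac1r\sup_{m,t}\big\{(\mu_c+\gamma)[u+f]+(\nu_c+\eta)[v-g]\big\}.\tag{12}$$
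For fixed $r$, the allocations form a weakly compact convex set, and Lemma 2 gives (7). We may therefore exchange the minimum and the supremum. The minimizations over $\gamma$ and $\eta$ then separate and give the two trimmed integrals in $B^l$.

The set of all allocations respecting the cap is also weakly compact. On this set, $r$ is weakly continuous and satisfies $r\ge\Delta>0$, so (12) is weakly lower semicontinuous. The overall minimum is thus attained and equals $B^l$.

The identities (1) hold conditionally on being a complier, which gives the endpoints. Mixtures of two models attaining the endpoints respect the cap, and their complier effect is continuous in the mixing weight. Every intermediate value is therefore attained. ∎
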